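# Working precision of safeguarded augmented Lagrangian algorithms with scaled and non-scaled stopping criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Haeser, and Martínez proposed dividing the gradient in the subproblem stopping criterion of Algencan by the size of the multiplier estimates, and reported far fewer subproblem failures. We determine how much working precision this saves. In our model, the iterates lie on a grid of mesh $\eta$, all other operations are exact, every subproblem must meet its tolerance, and multipliers are safeguarded by projection. On feasible convex problems with Lipschitz gradients, tolerance $\varepsilon$ is reached with $\eta$ of order $\varepsilon^3$ without scaling and of order $\varepsilon^2$ with scaling. Examples in two variables show that neither exponent can be reduced, whatever the subproblem solver. On possibly nonconvex problems that satisfy an error bound, the optimal exponent is 2 for both versions. A counting argument, on problems without bounds whose multipliers saturate the safeguards, extends the lower bounds 3 and 2 to arbitrary separable multiplier formulas with polynomially many parameter values. If multipliers may be chosen freely, the optimal exponents are 2 and 1.

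**Key words:** Nonlinear optimization, augmented Lagrangian methods, scaled stopping criteria, finite precision, lower bounds.

## 1 Introduction

This work concerns the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ \text{and }\ \ell\le x\le u, \tag{1}$$

with $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. We assume that (1) is feasible and that all gradients are Lipschitz continuous on $[\ell,u]$. The bounds are finite, except in Section 3.3.

Write $c=(h,g)$, $y=(\lambda,\mu)\in Y=\mathbb R^m\times\mathbb R^p_+$, and

$$\mathcal L(x,y)=f(x)+y^Tc(x),\quad s(y)=\max\{1,\|y\|_\infty\},\quad R(x,w)=\|P_{[\ell,u]}(x-w)-x\|_\infty .$$

The usual stopping criterion accepts $(x,y)\in[\ell,u]\times Y$ if

$$R(x,\nabla\mathcal L(x,y))\le\varepsilon \tag{2}$$

and

$$\|h(x)\|_\infty\le\varepsilon,\quad \|g(x)_+\|_\infty\le\varepsilon,\quad \min\{-g_j(x),\mu_j\}\le\varepsilon\ \text{ for all } j. \tag{3}$$

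The scaled criterion replaces (2) with the weaker condition

$$R\big(x,\nabla\mathcal L(x,y)/s(y)\big)\le\varepsilon. \tag{4}$$

In [4], condition (4) was used to stop the safeguarded augmented Lagrangian method Algencan [1, 11]. Birgin, Haeser, and Martínez [8] used it in the subproblems as well, and studied boundedness of the multipliers under the Constant Positive Linear Dependence (CPLD) condition. Later work on boundedness has weakened this hypothesis to relaxed quasinormality [3] and to the error bound and Polyak–Łojasiewicz conditions [2, 13].

These theories take for granted that the subproblems can be solved to any tolerance. However, one of the largest effects reported in [8, §4.2] concerns subproblems that could not be solved. Without Newton acceleration, on the 260 problems where the two versions differed, scaling reduced the number of runs ending in repeated subproblem failures from 107 to 47. This leads us to ask how much precision scaling can save, and whether a similar modification could save more.

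We restrict the iterates to a grid of mesh $\eta$ and look for the least $\beta$ such that a mesh of order $\varepsilon^\beta$ always allows a successful stop (Definition 2.1). Thus, asymptotically, $\beta$ digits must be stored for each digit of the tolerance. Table 1 gives the answer. In the first two rows, the algorithm is Algorithm 2.1 below, and the lower bounds hold for every subproblem solver and for arbitrarily large safeguards.

| Multipliers | Problems | Non-scaled | Scaled | Theorems |
|---|---|---|---|---|
| Algencan | convex | 3 | 2 | 2.1, 3.1 |
| Algencan | error bound (5), possibly nonconvex | 2 | 2 | 2.1, 3.2 |
| freely chosen | all, or only convex | 2 | 1 | 4.1 |

Table 1: Precision exponents. The upper bounds in the last two rows use global minimizers.

Here the error bound means that, for some $C>0$, the feasible set $F$ satisfies

$$\operatorname{dist}(x,F)\le C\,\|P_Y(c(x))\|\quad\text{for all }x\in[\ell,u]. \tag{5}$$

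For twice continuously differentiable constraints, (5) follows from [5] and compactness when CPLD holds at every feasible point.

The underlying mechanism is classical: a large penalty parameter amplifies errors in the constraint values. The difficulty of solving subproblems with large penalty parameters motivated the acceleration in [9] and the nonmonotone parameters in [10]. Rounding errors in penalty and interior point steps were analyzed in [12, 16, 17], and noisy evaluations in sequential quadratic programming in [14]. We know of no earlier determination of the exponents in Table 1, nor of an earlier lower bound on precision that covers arbitrary penalty functions, as Theorem 3.3 does.

Section 2 states the algorithm and proves the upper bounds. Section 3 contains the lower bounds. Section 4 discusses double precision and freely chosen multipliers, and Section 5 concludes.

**Notation.** $P_S$ is the Euclidean projection onto $S$ and $\|\cdot\|$ is the Euclidean norm. Gradients are taken with respect to $x$. Problem (1) is convex if $f$ and the $g_j$ are convex on $[\ell,u]$ and $h$ is affine. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\varepsilon$, the grid, the run, or the iteration.

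## 2 Algencan with iterates on a grid

The Powell–Hestenes–Rockafellar augmented Lagrangian can be written as

$$L_\rho(x,\bar y)=f(x)+\frac1{2\rho}\|P_Y(\bar y+\rho c(x))\|^2 .$$

Its gradient is $\nabla\mathcal L(x,y)$ evaluated at $y=P_Y(\bar y+\rho c(x))$. We consider the algorithm of [8] with null initial multipliers and with safeguarding by projection. For $\gamma=10$, the tolerances below are the default ones of [8, §4].

**Algorithm 2.1:** Let $\varepsilon,\tau\in(0,1)$, $\rho_1>0$, $\gamma>1$, $\lambda_{\min}<0<\lambda_{\max}$, and $\mu_{\max}>0$. Define $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ and $\varepsilon_k=\max\{\varepsilon,\sqrt\varepsilon\,\gamma^{1-k}\}$. Set $\bar y^1=0$ and $k\leftarrow1$.

**Step 1.** Find $x^k\in[\ell,u]$ such that

$$y^{k+1}=P_Y(\bar y^k+\rho_kc(x^k)) \tag{6}$$

satisfies

$$R\big(x^k,\nabla\mathcal L(x^k,y^{k+1})/s_k\big)\le\varepsilon_k, \tag{7}$$

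where $s_k=1$ in the non-scaled version and $s_k=s(y^{k+1})$ in the scaled version.

**Step 2.** If $(x^k,y^{k+1})$ satisfies (3), and satisfies (7) with $\varepsilon$ in place of $\varepsilon_k$, stop.

**Step 3.** Define $M_k=\|y^{k+1}-\bar y^k\|_\infty/\rho_k$. If $k=1$ or $M_k\le\tau M_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$. Set $\bar y^{k+1}=P_B(y^{k+1})$ and $k\leftarrow k+1$, and go to Step 1.

The number $M_k$ equals $\max\{\|h(x^k)\|_\infty,\|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\}$, which is the progress measure of [8]. The inequality $M_k\le\varepsilon$ implies (3) [11, Lem. 3.1]. Since $\rho_k\le\rho_1\gamma^{k-1}$, we also have

$$\varepsilon_k\le\max\{\varepsilon,\rho_1\sqrt\varepsilon/\rho_k\}\quad\text{and}\quad\varepsilon_{k}\le\gamma\varepsilon_{k+1}. \tag{8}$$

A run is *successful* if it stops at Step 2. A *grid of mesh at most $\eta$* is a product $G=G_1\times\dots\times G_n$, where $G_i\subset[\ell_i,u_i]$ is finite, contains $\ell_i$ and $u_i$, and has no gap longer than $\eta$.

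**Definition 2.1** *Fix a version of Algorithm 2.1 and all its parameters other than $\varepsilon$. A number $\beta$ is sufficient for a class of problems if each problem in the class admits $\kappa>0$ with the following property: for all small $\varepsilon$, every grid of mesh at most $\kappa\varepsilon^\beta$ contains the iterates of some successful run. The precision exponent is the infimum of the sufficient numbers.*

A point of $G$ is a *local grid minimizer* of a function if moving one coordinate to an adjacent grid value does not decrease the function. Coordinate search finds such a point in finitely many steps from any starting point. A *global grid minimizer* minimizes the function over $G$.

**Theorem 2.1** *Given (1) and the parameters other than $\varepsilon$, there is $\kappa>0$ such that, for every $\varepsilon\in(0,1)$ and every grid of mesh at most $\eta$, taking $x^k$ as a grid minimizer of $L_{\rho_k}(\cdot,\bar y^k)$ at every iteration produces a successful run in each of the following cases.*

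*(a) Either version is used, $\eta\le\kappa\varepsilon^3$, and the minimizers are global. If (1) is convex, they may be local.*

*(b) The scaled version is used, $\eta\le\kappa\varepsilon^2$, (1) is convex, and the minimizers are local.*

*(c) Either version is used, $\eta\le\kappa\varepsilon^2$, (5) holds, and the minimizers are global.*

*Proof:* We take $\kappa\le1$. Generate an infinite sequence of minimizers, ignoring (7) and Step 2, and write $\Phi_k=L_{\rho_k}(\cdot,\bar y^k)$.

The gradient of $\Phi_k$ is $C\rho_k$-Lipschitz. Comparing $x^k$ with its grid neighbors gives $\partial_i\Phi_k(x^k)\le C\rho_k\eta$ if $x_i^k>\ell_i$, and $\partial_i\Phi_k(x^k)\ge-C\rho_k\eta$ if $x_i^k<u_i$. Hence

$$R\big(x^k,\nabla\Phi_k(x^k)/s_k\big)\le C\rho_k\eta/s_k \tag{9}$$

and

$$\nabla\Phi_k(x^k)^T(x^k-z)\le C\rho_k\eta\quad\text{for all }z\in[\ell,u]. \tag{10}$$

Let $z^*$ solve (1), so that $\|P_Y(\bar y^k+\rho_kc(z^*))\|\le\|\bar y^k\|$. In the convex case, (10) gives $\Phi_k(x^k)\le\Phi_k(z^*)+C\rho_k\eta$, whence $\|y^{k+1}\|^2\le C(\rho_k+\rho_k^2\eta)$. If $x^k$ is a global grid minimizer, comparison with the grid point nearest to $z^*$ gives

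$$\|y^{k+1}\|^2\le2\rho_k\big(f(z^*)-f(x^k)\big)+C(1+\rho_k\eta)^2. \tag{11}$$

In both situations, $M_k\le C(\rho_k^{-1/2}+\sqrt\eta)$.

In case (c), we have in addition

$$\rho_k\big(f(z^*)-f(x^k)\big)\le C\rho_k\|P_Y(c(x^k))\|\le C(\|y^{k+1}\|+1).$$

Then (11) yields $\|y^{k+1}\|\le C(1+\rho_k\eta)$, and so $M_k\le C(\rho_k^{-1}+\eta)$.

Therefore, for small $\kappa$, the inequality $\rho_k\ge\hat\rho$ implies $M_k\le\varepsilon$, where $\hat\rho=C\varepsilon^{-2}$ in (a) and (b), and $\hat\rho=C\varepsilon^{-1}$ in (c). There is a first index $K$ with $M_K\le\varepsilon$. Indeed, otherwise $\rho_k$ would be eventually constant and $M_k$ would tend to zero. For $k\le K$, we have $\rho_k\le\max\{\rho_1,\gamma\hat\rho\}$.

It suffices to show that the right-hand side of (9) is at most $\varepsilon$ for all $k\le K$. In (a) and (c), this follows from the bound on $\rho_k$ if $\kappa$ is small. In (b), it follows once we prove that

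$$\varepsilon\rho_k\le Cs_k\quad\text{for }k\le K. \tag{12}$$

This is clear for $k=1$. For $2\le k\le K$, we use an approximate form of the dual monotonicity in [15]. The functions $\mathcal L(\cdot,y^{k+1})$ and $\mathcal L(\cdot,y^k)$ are convex. Apply (10) at iteration $k$ with $z=x^{k-1}$, and at iteration $k-1$ with $z=x^k$. Adding the resulting inequalities between Lagrangian values gives

$$(y^{k+1}-y^k)^T\big(c(x^k)-c(x^{k-1})\big)\le C\rho_k\eta .$$

The projections in (6) satisfy

$$\rho_{k-1}(y^k-y^{k+1})^Tc(x^{k-1})\ge(y^k-y^{k+1})^T(y^k-\bar y^{k-1}),$$

$$\rho_k(y^{k+1}-y^k)^Tc(x^k)\ge(y^{k+1}-y^k)^T(y^{k+1}-\bar y^k).$$

Combining the three inequalities, we obtain

$$(y^k-y^{k+1})^T(y^k-v)\le C\rho_k^2\eta,\quad\text{where}\quad v=\bar y^{k-1}+\frac{\rho_{k-1}}{\rho_k}(y^{k+1}-\bar y^k).$$

Both $\|y^{k+1}\|$ and $\|v\|$ are at most $Cs_k$, so the left-hand side is at least $\|y^k\|^2/2-Cs_k^2$. Since $M_{k-1}>\varepsilon$, it follows that

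$$\varepsilon\rho_k/\gamma\le\rho_{k-1}M_{k-1}=\|y^k-\bar y^{k-1}\|_\infty\le C(s_k+\rho_k\sqrt\eta).$$

As $\sqrt\eta\le\sqrt\kappa\,\varepsilon$, this proves (12) for small $\kappa$. □

## 3 Lower bounds

The first two examples involve a number $a\in[0,1]$. We show that, even in exact arithmetic, every successful run must approximate $a$ far more accurately than $\varepsilon$. No assumption is made on how the points $x^k$ are found.

We will use the following consequence of $R(x,w)\le\delta$:

$$w_i\le\delta\ \text{ unless }\ x_i\le\ell_i+\delta,\qquad w_i\ge-\delta\ \text{ unless }\ x_i\ge u_i-\delta. \tag{13}$$

The next lemma limits the distance that the multipliers can travel while the iterates are nearly feasible. The bound does not depend on the number of iterations.

**Lemma 3.1** *If $M_j\le\delta$ for $j_0\le j\le k$, then*

$$\sum_{j=j_0}^k\rho_jM_j\le\Gamma\delta\rho_k,\quad\text{where}\quad\Gamma=\frac{\gamma(2-\tau)}{(\gamma-1)(1-\tau)}.$$

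*Proof:* Split $\{j_0,\dots,k\}$ into maximal blocks on which $\rho_j$ is constant. If $j$ is neither first nor last in its block, Step 3 gives $M_j\le\tau M_{j-1}$. So the sum of the $M_j$ over a block is at most $\delta/(1-\tau)+\delta$. The penalty parameters of the blocks are $\rho_k,\rho_k/\gamma,\rho_k/\gamma^2,\dots$ □

### 3.1 A convex problem in two variables

For an integer $d\ge2$, consider

$$\text{Minimize }-x_1\ \text{ subject to }\ x_2-a=0,\ \ x_1^d\le0,\ \ 0\le x_1\le1,\ \ -1\le x_2\le2. \tag{14}$$

**Theorem 3.1** *There are $C,\varepsilon_0>0$, depending only on $d$, $\rho_1$, $\gamma$, and $\tau$, such that, for $\varepsilon\le\varepsilon_0$, the last iterate $x^K$ of every successful run on (14) satisfies*

$$|x_2^K-a|\le C\varepsilon^{3-1/d}\ \text{ in the non-scaled version},\qquad|x_2^K-a|\le C\varepsilon^2\ \text{ in the scaled version}.$$

*Proof:* Here $\nabla\mathcal L=(-1+d\mu x_1^{d-1},\lambda)$ and $M_k=\max\{|x_2^k-a|,(x_1^k)^d\}\le2$. Safeguarding does not increase the absolute value of any multiplier. So Lemma 3.1 gives

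$$\|y^{k+1}\|_\infty\le\sum_{j\le k}\rho_jM_j\le2\Gamma\rho_k,\quad\text{and hence}\quad s_k\le C\rho_k. \tag{15}$$

We first prove by induction that $|\lambda^{k+1}|\le\varepsilon_ks_k$. By the induction hypothesis, or by $\bar\lambda^1=0$, we have $|\bar\lambda^k|\le C\sqrt\varepsilon\rho_k<\rho_k/2$. If $x_2^k$ is within $\varepsilon_k\le1/2$ of a bound, then $|x_2^k-a|\ge1/2$, and $\lambda^{k+1}$ has the sign of $x_2^k-a$. Together with (13), this proves the claim.

It follows that $s_k\le\max\{1,\mu^{k+1}\}$. Moreover, by (8) and with $s_0=0$,

$$\rho_k|x_2^k-a|\le|\lambda^{k+1}|+|\bar\lambda^k|\le\gamma\varepsilon_k(s_k+s_{k-1}). \tag{16}$$

Define $A=\varepsilon^{1/d-1}/(d+1)$, and let $\varepsilon$ be so small that $A\ge2$. We claim that

$$\mu^{j+1}\ge A/2\quad\text{implies}\quad\varepsilon_j\le C\varepsilon\ \text{ and }\ M_j\le C\varepsilon. \tag{17}$$

Indeed, (15) gives $\rho_j\ge A/(4\Gamma)\ge\varepsilon^{-1/2}/C$, so $\varepsilon_j\le C\varepsilon$ by (8). Then (15) and (16) give $|x_2^j-a|\le C\varepsilon$. By (13), either $x_1^j\le\varepsilon_j$ or

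$$d(x_1^j)^{d-1}\le1/\mu^{j+1}+\varepsilon_j\le C\varepsilon^{1-1/d}.$$

In both cases $(x_1^j)^d\le C\varepsilon$, which proves (17).

Suppose now that $\mu^{k+1}\ge A$. Let $j_0\ge1$ be the smallest index such that $\mu^{j+1}\ge A/2$ for all $j_0\le j\le k$. Then $\bar\mu^{j_0}<A/2$, and so $\mu^{k+1}\le A/2+\sum_{j=j_0}^k\rho_jM_j$. By (17) and Lemma 3.1,

$$\mu^{k+1}\ge A\quad\text{implies}\quad\mu^{k+1}\le C\varepsilon\rho_k. \tag{18}$$

At the last iteration, (3) gives $x_1^K\le\varepsilon^{1/d}<1-\varepsilon$. Hence, by Step 2 and (13),

$$1\le d\mu^{K+1}\varepsilon^{1-1/d}+\varepsilon s_K\le\max\{1,\mu^{K+1}\}/A .$$

Thus $\mu^{K+1}\ge A$. From (17) and (18), we obtain

$$\varepsilon_K\le C\varepsilon,\qquad A\le C\varepsilon\rho_K,\qquad s_K+s_{K-1}\le C\varepsilon\rho_K .$$

For the last inequality, note that either $s_{K-1}\le A$ or (18) applies at iteration $K-1$.

Now (16) gives $|x_2^K-a|\le C\varepsilon^2$. In the non-scaled version, $s_K+s_{K-1}\le2$, and (16) gives $|x_2^K-a|\le C\varepsilon/\rho_K\le C\varepsilon^2/A\le C\varepsilon^{3-1/d}$. □

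Take $a=1/3$ and the grid of the multiples of $\eta=2^{-b}$. Every grid point has $|x_2-a|\ge\eta/3$. So success requires $\eta\le C\varepsilon^{3-1/d}$ without scaling and $\eta\le C\varepsilon^2$ with scaling. Since $d$ is arbitrary, this and Theorem 2.1 prove the first row of Table 1.

The conclusion does not depend on the number format. A format with $2^b$ numbers approximates within $\delta$ a set of values of $a$ of measure at most $2^{b+1}\delta$. Success for half of the values $a\in[0,1]$ therefore requires $b\ge(3-1/d)\log_2(1/\varepsilon)-C$ without scaling and $b\ge2\log_2(1/\varepsilon)-C$ with scaling.

### 3.2 A problem with linearly independent linear constraints

Problem (14) has no KKT point, but the exponent 2 is not caused by this degeneracy. Let $d\ge4$ be even, let $\sigma=\min\{1/3,\rho_1/20,\lambda_{\max}/3,-\lambda_{\min}/3\}$, and consider

$$\text{Minimize }\sigma\big(x_1^d/d+(x_1-1)x_3\big)\ \text{ subject to }\ x_2-a=0,\ \ x_3=0, \tag{19}$$

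with $x_1,x_3\in[-1,1]$ and $x_2\in[-1,2]$. The active gradients are linearly independent at every feasible point, (5) holds, and the solution $(0,a,0)$ is the only KKT point.

**Theorem 3.2** *For all small $\varepsilon$, the last iterate of every successful run of either version on (19) satisfies $|x_2^K-a|\le C\varepsilon^{2-1/(d-1)}$.*

*Proof:* The gradient $w=\nabla\mathcal L(x^k,\lambda^{k+1})$ has components

$$w_1=\sigma\big((x_1^k)^{d-1}+x_3^k\big),\qquad w_2=\lambda_1^{k+1},\qquad w_3=\sigma x_1^k+e_k,$$

where $e_k=\lambda_2^{k+1}-\sigma$. Set $e_0=-\sigma$, and assume that $\sqrt\varepsilon\le\sigma$.

Suppose that $\|\bar\lambda^k\|_\infty\le3\sigma$, which holds for $k=1$. Since $\rho_k\ge20\sigma$, for $i=2,3$ the component $w_i$ is negative when $x_i^k\le\ell_i+1/2$ and positive when $x_i^k\ge u_i-1/2$. By (13), $|w_2|,|w_3|\le\varepsilon_ks_k$. Thus $\|\lambda^{k+1}\|_\infty\le2\sigma+\sigma s_k$, which forces $s_k=1$ and $\|\lambda^{k+1}\|_\infty\le3\sigma$. By induction, these facts hold for all $k$, and safeguarding never alters a multiplier.

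Moreover, $|x_3^k|\le6\sigma/\rho_k\le3/10$. So, for small $\varepsilon$, $w_1$ has the sign of $x_1^k$ whenever $|x_1^k|\ge1-\varepsilon_k$. We conclude that $\|w\|_\infty\le\varepsilon_k$ at every iteration and, in the same way, that $\|w\|_\infty\le\varepsilon$ at the last one. Consequently,

$$\rho_k|x_2^k-a|\le(1+\gamma)\varepsilon_k,\qquad M_k\le C(|e_k|^{d-1}+\varepsilon_k),\qquad|e_k-e_{k-1}|\le\rho_kM_k. \tag{20}$$

At the last iteration, $|x_3^K|\le\varepsilon$. Hence $|x_1^K|^{d-1}\le C\varepsilon$ and $|e_K|\le E$, where $E$ is a fixed positive multiple of $\varepsilon^{1/(d-1)}$. For small $\varepsilon$, we have $2E<|e_0|$. Let $j_0\ge1$ be the smallest index such that $|e_j|\le2E$ for all $j_0\le j\le K$. By (20), $M_j\le C\varepsilon_j$ for these $j$, and

$$E\le|e_K-e_{j_0-1}|\le\sum_{j=j_0}^K\rho_jM_j .$$

At most $C\log(1/\varepsilon)$ indices have $\varepsilon_j>\varepsilon$, and by (8) each contributes at most $C\sqrt\varepsilon$ to this sum. Since $d\ge4$, their total contribution is below $E/2$ for small $\varepsilon$. By Lemma 3.1, the remaining indices contribute at most $C\varepsilon\rho_K$.

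Therefore $\rho_K\ge\varepsilon^{1/(d-1)-1}/C$, and then $\varepsilon_K\le C\varepsilon$ by (8). The first inequality in (20) completes the proof. □

With $a=1/3$, this result and Theorem 2.1(c) prove the second row of Table 1.

### 3.3 Other penalty functions

One might hope that a nonquadratic penalty would lose fewer digits. For problems with inequality constraints and no bounds, consider any method of the following form.

At iteration $k$, the method selects a parameter $\rho_k$ from a finite set $\mathcal R$, selects a point $x^k$, and computes

$$\mu_i^{k+1}=\psi_i\big(\rho_k,\bar\mu_i^k,g_i(x^k)\big),\qquad\bar\mu_i^{k+1}=\min\{\mu_i^{k+1},\mu_{\max}\}. \tag{21}$$

We only require that $\|\nabla\mathcal L(x^k,\mu^{k+1})\|_\infty\le s(\mu^{k+1})/12$ at every iteration. The method succeeds when $(x^k,\mu^{k+1})$ satisfies (3) and the chosen criterion, (2) or (4).

The nonnegative functions $\psi_i$ are arbitrary. These functions, the set $\mathcal R$, and $\bar\mu^1$ may depend on $\varepsilon$, but not on the vector $t$ below. The selection of $\rho_k$ and $x^k$ may use complete knowledge of the problem. In particular, penalty parameters may decrease, and the elements of $\mathcal R$ may be vectors.

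Let $d\ge2$ be even, $p\ge2$, $T=2\max\{1,\mu_{\max}\}$, and $q(z)=(1+z^d)^{1/d}-1$. The function $q$ is convex, analytic, and nonnegative, with $|q'(z)|\le\min\{1,|z|^{d-1}\}$. For $t\in[1,2]^p$, consider the convex problem

$$\text{Minimize }-Tx_0\ \text{ subject to }\ q(x_0)+\sum_{i=1}^pt_i(1-x_i)\le0,\quad x_i-1\le0\ \ (i=1,\dots,p), \tag{22}$$

whose $p+1$ constraints are numbered from $0$. Its solution is $(0,1,\dots,1)$ for every $t$. So, in this example, the solution itself is representable.

**Theorem 3.3** *Suppose that the coordinates $x_1^k,\dots,x_p^k$ are restricted to multiples of $\eta$. For all small $\varepsilon$, the vectors $t\in[1,2]^p$ for which a given method of the above form can succeed on (22) lie in a set of measure at most*

$$C\,|\mathcal R|\,(1+\varepsilon/\eta)^p\,\delta^{p-1},$$

*where $\delta=\varepsilon^{2-1/d}$ for criterion (2) and $\delta=\varepsilon$ for criterion (4). The constant $C$ depends only on $p$ and $d$.*

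*Proof:* Consider any iteration, and write $\mu=\mu^{k+1}$ and $s=s(\mu)$. We have

$$|\mu_0q'(x_0^k)-T|\le s/12,\qquad|\mu_i-t_i\mu_0|\le s/12\quad(i=1,\dots,p).$$

The second inequality gives $s\le\max\{1,3\mu_0\}$. Since $T\ge2$ and $|q'|\le1$, the first then gives $\mu_0\ge1$. Hence $s\le3\mu_0$ and $T\le5\mu_0/4$. It follows that $\mu_i\ge3\mu_0/4\ge3T/5>\mu_{\max}$ for $i=1,\dots,p$. Therefore $\bar\mu_i^k=\mu_{\max}$ for these $i$ and all $k\ge2$.

Now consider the last iteration $K$. Condition (3) and $q\ge0$ imply that $|x_i^K-1|\le2p\varepsilon$ for $i\ge1$ and that $q(x_0^K)\le(2p+1)\varepsilon$. By (21), the vector $(\mu_1,\dots,\mu_p)$ is determined by $\rho_K$, by $x_1^K,\dots,x_p^K$, and by whether $K=1$. So it belongs to a set that does not depend on $t$ and has at most $2|\mathcal R|(1+4p\varepsilon/\eta)^p$ elements.

Under (4), we have $|t_i-\mu_i/\mu_0|\le\varepsilon s/\mu_0\le3\varepsilon$. Under (2), we have $1\le T-\varepsilon\le\mu_0|q'(x_0^K)|\le C\mu_0\varepsilon^{1-1/d}$, and so

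$$|t_i-\mu_i/\mu_0|\le\varepsilon/\mu_0\le C\varepsilon^{2-1/d}.$$

In either case, $t$ is within $C\delta$ of the line spanned by $(\mu_1,\dots,\mu_p)$. The points of $[1,2]^p$ within $C\delta$ of a given line have measure at most $C\delta^{p-1}$. Summing over the possible lines proves the result. □

Suppose that $|\mathcal R|=O(\varepsilon^{-r})$, with $r$ independent of $p$ and $d$, and that $\eta$ is of order $\varepsilon^\beta$ with $\beta\ge1$. The bound in Theorem 3.3 is then $O(\varepsilon^{p(3-1/d-\beta)-r-2})$ for (2) and $O(\varepsilon^{p(2-\beta)-r-1})$ for (4).

If $\beta<3$ in the first case, or $\beta<2$ in the second, we can choose $d$ and $p$ so that the power is positive. By the Borel–Cantelli lemma, for almost every $t$ the method then fails on (22) at all but finitely many of the tolerances $\varepsilon=10^{-j}$. Hence no method in this class lowers the exponents 3 and 2. Unlike Theorems 3.1 and 3.2, this conclusion relies on the safeguards being reached.

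## 4 Discussion

### 4.1 Default parameters in double precision

The obstruction in Theorem 3.1 is already present at the tolerance used in [8]. Run the non-scaled version on (14) with $d=4$, $a=1/3$, $\varepsilon=10^{-8}$, $\gamma=10$, $\tau=1/2$, any $\rho_1\in[1,10^6]$, and any safeguards.

In the proof of Theorem 3.1, we then have $\Gamma=10/3$, $A=2\cdot10^5$, and $|\lambda^{k+1}|\le\varepsilon_k\le10^{-4}$. If $\mu^{j+1}\ge A/2$, then $\rho_j\ge1.5\cdot10^4$, and so

$$|x_2^j-a|\le2\cdot10^{-4}/\rho_j<4\cdot10^{-8},\qquad4(x_1^j)^3\le1.0001\cdot10^{-5}.$$

Hence $M_j\le4\cdot10^{-8}$ for these $j$. Since $\mu^{K+1}\ge A$, Lemma 3.1 gives $10^5\le4\cdot10^{-8}\,\Gamma\rho_K$, that is, $\rho_K\ge7.5\cdot10^{11}$. In particular, $K\ge7$ and $\varepsilon_{K-1}=\varepsilon$. Therefore

$$|x_2^K-1/3|\le2\varepsilon/\rho_K<3\cdot10^{-20}.$$

The distance from $1/3$ to the nearest IEEE double precision number is $2^{-54}/3>10^{-17}$. Thus no run with double precision iterates and exact evaluations is successful.

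This statement concerns Algorithm 2.1. The Algencan software also rounds function values, continues after an isolated subproblem failure, and may try Newton steps on the KKT system. We do not claim that the failures counted in [8] have the cause analyzed here.

### 4.2 Giving up the multiplier formula

Newton acceleration [9] treats the multipliers as independent unknowns. The limit of any such device is obtained by asking only whether an acceptable pair exists in $G\times Y$. For the last row of Table 1, we read Definition 2.1 with such a pair in place of a successful run.

With arbitrary multipliers, (4) can hold at meaningless points, for instance when constraints are redundant [8, §2]. We therefore also consider the stronger test

$$\operatorname{dist}_\infty\big(-\nabla\mathcal L(x,y),N(x)\big)\le\varepsilon s(y)\quad\text{and}\quad y^Tc(x)\ge\varepsilon\|y\|/4, \tag{23}$$

where $N(x)$ is the normal cone of $[\ell,u]$ at $x$. The first inequality implies (4). The second is a quantitative form of the sign condition in the enhanced Fritz John theory of [7].

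Part (a) below quantifies the observation in [6] that points close to a minimizer may violate (2) for every choice of multipliers.

**Theorem 4.1** *(a) Consider minimizing $-x_1$ subject to $x_1^d+(x_2-a)^2\le0$ on the box of (14). For small $\varepsilon$, every pair satisfying (2) and (3) has $|x_2-a|\le d\varepsilon^{2-1/d}$.*

*(b) For each problem (1), there is $\kappa>0$ such that the following holds for all $\varepsilon\in(0,1)$. If the mesh of $G$ is at most $\kappa\varepsilon^2$, some pair in $G\times Y$ satisfies (2) and (3). If it is at most $\kappa\varepsilon$, some pair in $G\times Y$ satisfies (23) and (3).*

*(c) If (5) holds and $\varepsilon$ is small, every pair satisfying (23) and (3) has $\|y\|\le C$, and therefore satisfies (2) with tolerance $C\varepsilon$.*

*Proof:* (a) By (3), $x_1\le\varepsilon^{1/d}$ and $|x_2-a|\le\sqrt\varepsilon$. Then (13) gives $d\mu\varepsilon^{1-1/d}\ge1-\varepsilon\ge1/2$ and $2\mu|x_2-a|\le\varepsilon$, which proves the claim.

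(b) Replacing $z\in[\ell,u]$ with a nearest grid point $x$ changes $c$ by at most $C\eta$ and $\nabla\mathcal L(\cdot,y)$ by at most $Cs(y)\eta$. Active bounds remain active, so $N(z)\subset N(x)$. Suppose that $\|P_Y(c(z))\|\le\varepsilon/2$ and that $y$ is a nonnegative multiple of $P_Y(c(z))$. Then $\mu_j>0$ implies $g_j(z)>0$, so $(x,y)$ satisfies (3) as soon as $C\eta\le\varepsilon/2$.

For the first claim, let $\Delta>0$ bound the oscillation of $f$ on the box, and let $\rho=8\Delta/\varepsilon^2$. Let $z$ minimize $L_\rho(\cdot,0)$ on the box, and set $y=\rho P_Y(c(z))$. Comparison with a feasible point gives $\|P_Y(c(z))\|\le\varepsilon/2$, so $\|y\|\le4\Delta/\varepsilon$. Since $-\nabla\mathcal L(z,y)\in N(z)$, the residual in (2) at $(x,y)$ is at most $C\eta/\varepsilon\le\varepsilon$.

For the second claim, let $z$ minimize $f$ on the box subject to the continuously differentiable constraint $\|P_Y(c(z))\|^2\le\varepsilon^2/4$, and write $v=P_Y(c(z))$. By the Fritz John conditions, there are $\alpha,\nu\ge0$, not both zero, such that

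$$-\alpha\nabla f(z)-\nu\nabla c(z)v\in N(z),$$

with $\nu=0$ unless $\|v\|=\varepsilon/2$. If $\alpha>0$, take $y=\nu v/\alpha$. Otherwise, take $y$ to be a positive multiple of $v$ so large that $\|\nabla f(z)\|_\infty\le\varepsilon s(y)/2$. In both cases,

$$\operatorname{dist}_\infty\big(-\nabla\mathcal L(z,y),N(z)\big)\le\varepsilon s(y)/2\quad\text{and}\quad y^Tc(z)=\varepsilon\|y\|/2.$$

For small $\kappa$, rounding $z$ yields (23).

(c) By (3) and (5), there is $z\in F$ with $\|x-z\|\le C\varepsilon$. We have $y^Tc(z)\le0$ and, by (23), $\nabla\mathcal L(x,y)^T(x-z)\le\varepsilon s(y)\|x-z\|_1$. Hence

$$\frac{\varepsilon\|y\|}4\le y^T\big(c(x)-c(z)\big)\le\big(\nabla\mathcal L(x,y)-\nabla f(x)\big)^T(x-z)+C\varepsilon^2\|y\|\le C\varepsilon+C\varepsilon^2s(y).$$

For small $\varepsilon$, this bounds $\|y\|$. □

On problem (14), condition (3) alone forces $|x_2-a|\le\varepsilon$, so no exponent is smaller than 1. Together with Theorem 4.1, this proves the last row of Table 1.

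## 5 Conclusions

When only the iterates are rounded, the scaled criterion of [8] lowers the precision exponent of Algencan on convex problems from 3 to 2. In the worst case, and as $\varepsilon$ tends to zero, the non-scaled algorithm can certify one third of the stored digits and the scaled algorithm one half. Under the error bound, with convexity not assumed, the worst case is one half for both.

No subproblem solver improves these fractions. Within the safeguarded class of Section 3.3, no other penalty function improves the fractions for convex problems either. Freely chosen multipliers, combined with scaling, do allow exponent 1, and the test (23) achieves this while keeping the multipliers bounded under the error bound.

Two questions remain open. For the scaled algorithm on nonconvex problems without an error bound, our results only place the exponent in $[2,3]$. Also, Theorem 4.1(b) is an existence statement, and we have not given an efficient method that reaches (23) with mesh of order $\varepsilon$.
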